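# Fast Maximum-Likelihood Inference of Interactions among Integrate-and-Fire Neurons at Finite Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monasson and Cocco (2011) infer the couplings and currents of $N$ leaky integrate-and-fire neurons from $S$ spikes, at a cost of order $SN^2$ per Newton step. Their procedure is exact only for vanishing noise and instantaneous synapses. We lift both restrictions. The noise may have any positive variance, and the synaptic kernel may be a sum of a bounded number of delayed Dirac and exponential-polynomial terms. We assume that the kernel and the membrane time $\tau$ are known, and that no spike coincides with the arrival of an input. For a recording of duration $T$, the exact log-likelihood is computed to within $\varepsilon$ in $\tilde O((S+T/\tau)N)$ operations on real numbers. A randomized procedure maximizes it over a bounded box, to within $\varepsilon$, in $\tilde O((S+T/\tau)N^2+N^4)$ operations in total. The hidden factors are polylogarithmic in the accuracy, the noise level, the size of the data, the bounds on the parameters and the smallest gap between events. The results are complexity bounds; the procedure has not been implemented.

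## 1 Introduction

Simultaneous recordings of many neurons raise an inverse problem: which interactions best account for the observed spike times? Cross-correlograms (Perkel, Gerstein and Moore, 1967) address it pair by pair, and generalized linear models (Pillow et al., 2008) through time-dependent firing rates.

The Leaky Integrate-and-Fire (LIF) model is closer to the mechanism of spike generation. Its log-likelihood is concave in the input parameters (Paninski, Pillow and Simoncelli, 2004). However, the likelihood is a product of first-passage densities, which have no closed form and may be exponentially small. They must therefore be computed with small *relative* error.

One way around this difficulty is to keep only the most likely path of the potential (Paninski, 2006; Cocco, Leibler and Monasson, 2009). Monasson and Cocco (2011) compute that path exactly for instantaneous synapses. One Newton step for the whole network then takes $O(SN^2+N^4)$ operations. Their objective is the zero-noise limit of the log-likelihood, and their correction for finite noise is heuristic. In one of their simulations, the uncorrected couplings are ten times too small.

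In this article we compute the contribution of all paths, at any positive noise level, for instantaneous or filtered synapses. The assumptions are those of the abstract and are made precise in Section 2.1. When $T/\tau=O(S)$, the entire maximization costs as much as one zero-noise Newton step, up to polylogarithmic factors (Theorem 2). It rests on an algorithm for first-passage densities through piecewise analytic barriers (Theorem 1). The main ingredient is a correlation inequality: once the optimal path is subtracted, the composition of transfer kernels is polynomially well conditioned, however unlikely the spike.

## 2 Materials and Methods

### 2.1 Model and assumptions

We choose units in which the capacitance and the threshold equal 1. Below threshold,

$$
\frac{dV_i}{dt}=-\frac{V_i}{\tau}+I_i+\sum_{j\ne i}J_{ij}\sum_k\Gamma(t-t_{j,k})+\eta_i(t). \tag{1}
$$

The $\eta_i$ are independent white noises of variance $\sigma^2>0$, and $\tau\in(0,\infty]$. When $V_i$ reaches 1, the neuron spikes and $V_i$ is reset to 0.

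The kernel $\Gamma$ is a sum of a bounded number of terms of the form

$$
c\,\delta(t-t')\qquad\text{or}\qquad c\,(t-t')^r e^{-\alpha(t-t')}\mathbf 1_{t>t'},
$$

with $t',\alpha\ge0$ and $r$ a bounded nonnegative integer. This covers instantaneous, delayed, exponential, alpha and triangular synapses. The *events* of neuron $i$ are its own spikes and the arrival times $t_{j,k}+t'$, $j\ne i$. We assume that no spike of $i$ coincides with such an arrival.

Let $B\ge2$ bound $N$, $S$, $T$, $1/\tau$, $\sigma$, $1/\sigma$, $|c|$, $\alpha$, $|I_i|$, $|J_{ij}|$, and the inverse distance between distinct events of a neuron. For $0<\varepsilon<1/2$, the notation $\tilde O$ hides a fixed power of $\log(B/\varepsilon)$. An *operation* is an arithmetic operation, a comparison, or an evaluation of $\exp$, $\log$ or $\cos$, on real numbers.

### 2.2 Likelihood and first-passage problem

As in Monasson and Cocco (2011), the likelihood is

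$$
P=\prod_{i,k}p_{FPT}\big(t_{i,k+1}\mid t_{i,k},\{t_{j,\ell}\},\{J_{ij}\},I_i\big), \tag{2}
$$

where $p_{FPT}$ is the density of the first passage through the threshold.

Take one inter-spike interval (ISI), shifted to $[0,\Delta]$. Let $V^0$ solve (1) from 0, without noise or threshold. Then $X=(V^0-V_i)/\sigma$ is the Ornstein–Uhlenbeck process

$$
dX=-X\,dt/\tau+dW,\qquad X(0)=0.
$$

The neuron is silent as long as $X$ stays above $b=(V^0-1)/\sigma$.

We call $b$ an *$(M,B)$-barrier* if the following hold.

- The interval $[0,\Delta]$ is divided into $M$ pieces, of lengths between $1/B$ and $\tau$.
- On each piece, $b$ extends to an analytic function bounded by $B$ on the concentric disc whose radius is twice the length of the piece.
- The last of these expressions remains valid slightly beyond $\Delta$.
- $b(0)\le-1/B$, and $M,\Delta,1/\tau\le B$.

Jumps between pieces are allowed. We write $f$ for the first-passage density at $\Delta$, that is, the right derivative of the distribution function. Section 3.2 checks that each factor of (2) is of this type.

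### 2.3 Reduction to a Gaussian chain

We sample $X$ at the times $j\Delta/n$. The integer $n$ will be very large, but the running time will depend only on $\log n$. Put

$$
\omega=\frac{\Delta}{n\tau},\qquad \gamma=2(\cosh\omega-1),\qquad a^2=\tau\sinh\omega,
$$

with $a^2=\Delta/n$ if $\tau=\infty$. For fixed $x_0$ and $x_n$, define

$$
A(x)=\frac12\sum_{j=1}^n(x_j-x_{j-1})^2+\frac\gamma2\sum_{j=1}^{n-1}x_j^2,\qquad
F=\int_{x_j\ge b_j}e^{-A(x)}\,\frac{dx_1\cdots dx_{n-1}}{(2\pi)^{n/2}}.
$$

We write $(\mathcal Dx)_j=(2+\gamma)x_j-x_{j-1}-x_{j+1}$ for $\partial A/\partial x_j$. A small absolute constant $c_0\le1/4$ is fixed in Appendix E.

**Lemma 1.** *There are $n,1/\zeta\le(B/\varepsilon)^{O(1)}$ and $d=O(\log(B/\varepsilon))$, depending only on $B$ and $\varepsilon$, with the following property. Given an $(M,B)$-barrier, let $\tilde b$ be its Taylor polynomial of degree $d$ at the centre of each piece. Put $b_j=\tilde b(j\Delta/n)/a$, $x_0=0$ and $x_n=(\tilde b(\Delta)+\zeta)/a$. Then $|\log f|\le(B/\varepsilon)^{O(1)}$, and $\log f$ is within $\varepsilon$ of*

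$$
\log F-\tfrac12(e^\omega-1)x_n^2+\frac{\Delta}{2\tau}-\log(2a\zeta). \tag{3}
$$

*The sites $1,\dots,n-1$ split into $O(M)$ pieces. On a piece with $\rho$ sites, $b_j$ is a polynomial in $j$ of degree at most $d$, we have $\gamma\rho^2\le c_0$, and the polynomial $\kappa=\mathcal Db$ satisfies $|\kappa|\le c_0/2$.*

The proof is in Appendix A. In what follows we only use $|\kappa|\le c_0$, and we allow $x_0\ne0$.

Fix $\Lambda=O(\log(B/\varepsilon))$, larger than $d$, $\log(B/\varepsilon)$ and a large constant, such that $n,|b_j|,|x_0|,|x_n|\le e^\Lambda$. Set

$$
L=\lceil\Lambda^3\rceil,\qquad q=L^3.
$$

We write $u\lesssim u'$ for $u\le e^{O(\Lambda)}u'$. A quantity is *negligible* if it is at most $e^{-cL}$ for an absolute constant $c>0$.

### 2.4 The optimal path and its contacts

Let $h$ minimize $A$ under the constraints, and put $\beta=b-h$ and $\mu=\mathcal Dh$. The optimality conditions are

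$$
\beta_j\le0\le\mu_j,\qquad \beta_j\mu_j=0. \tag{4}
$$

Equivalently, $h$ is the smallest sequence that lies above $b$ and the end values and satisfies $\mathcal Dh\ge0$. Comparison with a constant gives $|h_j|\le e^\Lambda$, so $\mu_j\lesssim1$.

**Lemma 2.** *In $\tilde O(M)$ operations one can compute $A(h)$ and divide the pieces into $\tilde O(M)$ intervals of sites, called cells. On each cell, $h$, $\beta$ and $\mu$ have explicit expressions and $\beta$ is monotone. A cell with more than one site lies in an interval of length $\rho$ and centre $t_0$, with $\gamma\rho^2\le c_0$, and is of one of two types.*

- *Contact cell: $\beta=0$ and $\mu=\kappa$. For some $0<\mu_*\le c_0$, we have $|\kappa(t)-\mu_*|\le c_0\mu_*$ for all complex $t$ with $|t-t_0|\le4\rho$.*
- *Free cell: $\mu=0$, and $\beta$ extends to an entire function, real on the real axis. For some real $\chi$, we have $|\beta'(t)-\chi|\le c_0|\chi|+1/n$ on the same disc.*

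*Afterwards, the maximum of $\beta$ and the sum of $\mu$ over any interval are available in $\tilde O(1)$ operations.*

The proof is in Appendix B. Contact cells correspond to the passive contacts of Monasson and Cocco. Their active contacts appear as cells with one site.

### 2.5 Fluctuations around the optimal path

Let $\varphi$ be the standard Gaussian density, and put

$$
w_j(y)=\mathbf 1_{y\ge\beta_j}\,e^{-\mu_jy-\gamma y^2/2}.
$$

By (4), $w_j\le1$. For a *block* $[k,l]$ of length $s=l-k\ge1$, define

$$
K_{kl}(x,y)=\int\prod_{k<j\le l}\varphi(y_j-y_{j-1})\prod_{k<j<l}w_j(y_j)\,dy_j,\qquad y_k=x,\quad y_l=y,
$$

and $Z_{kl}=K_{kl}(0,0)$. The substitution $x=h+y$ gives

$$
\log F=-A(h)+\log Z_{0n}. \tag{5}
$$

The optimal-path approximation keeps the first term. We compute the second from the rule

$$
K_{kl}(x,y)=\int K_{km}(x,\xi)\,w_m(\xi)\,K_{ml}(\xi,y)\,d\xi,\qquad k<m<l. \tag{6}
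$$

Let $G_{kl}$ be the integral defining $K_{kl}$ with the constraints removed. Its logarithm is a concave quadratic in $(x,y)$. Also put

$$
\hat\beta_{kl}=\max_{k<j<l}\beta_j,\qquad
\vartheta_{kl}=\sqrt s\sum_{k<j<l}\mu_j+\gamma s(s-1),
$$

with $\hat\beta_{kl}=-\infty$ if $s=1$. The block is *soft* if $\vartheta_{kl}\le1$ and *stiff* otherwise.

**Lemma 3.** *The following hold for any weights satisfying (4) and $\mu_j\lesssim1$.*

*(a) $K_{kl}(x,y)\le s^2e^{-(x-y)^2/(4s)}Z_{kl}$.*

*(b) $Z_{km}Z_{ml}\lesssim Z_{kl}$.*

*(c) If $\vartheta_{kl}=O(1)$, then $Z_{kl}\gtrsim1$.*

*(d) In a stiff block, $K_{kl}(x,y)\lesssim Z_{kl}\exp\big(-\max(|x|,|y|)/(8\sqrt s)\big)$.*

*(e) In a soft block, $K_{kl}(x,y)$ is negligible if $\min(x,y)\le\hat\beta_{kl}-L\sqrt s$. The difference $G_{kl}-K_{kl}$ is negligible if $\min(x,y)\ge\hat\beta_{kl}$ and $\max(x,y)\ge\hat\beta_{kl}+L\sqrt s$.*

The proof is in Appendix C. Parts (a) and (b) are the central point. Although $Z_{kl}$ may be exponentially small, errors measured in units of $Z$ grow by at most $e^{O(\Lambda)}$ under (6).

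### 2.6 Compressed representation of the kernels

We store each kernel in a *table* of size $\tilde O(1)$, which includes the coefficients of $\log G_{kl}$. For $s=1$ the table is $\varphi(x-y)$. For $s\ge2$ it is built as follows.

- *Box.* Let $z=\hat\beta_{kl}$ for a soft block and $z=0$ for a stiff one. The box is $[z-3L\sqrt s,\,z+3L\sqrt s]^2$.
- *Marks.* These are the numbers $0$, $\hat\beta_{k,k+r}$ and $\hat\beta_{l-r,l}$, where $r=s$ or $r$ is a power of two with $2\le r<s$.
- *Mesh.* Bisect the side of the box until each interval has length at most $\max(1,D)/(10L)$, where $D$ is the distance from its midpoint to the marks. There are $O(\Lambda)$ generations, each with $O(L\Lambda)$ intervals.
- *Values inside.* On each rectangle of the product mesh, use the Chebyshev interpolant of degree $q$ in each variable.
- *Values outside.* Use $G_{kl}$ if the block is soft and $\min(x,y)\ge z+L\sqrt s$. Use zero otherwise.

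A table has *error* $\delta$ if it is within $\delta Z_{kl}$ of $K_{kl}$ on all of $\mathbb R^2$.

**Lemma 4.** *(i) If the values at the interpolation nodes are known to within $\delta Z_{kl}$, the table has error at most $e^{O(\Lambda)}\delta$ plus a negligible term.*

*(ii) Tables for $[k,m]$ and $[m,l]$ with errors $\delta\le1$ can be merged in $\tilde O(1)$ operations into a table for $[k,l]$ obeying the same bound.*

The proof is in Appendix D.

### 2.7 Crossing a cell

A cell may contain far too many sites to merge one by one. Within a cell, however, the kernel of $[t,t+s]$ depends analytically on $t$. It suffices to store it at $\tilde O(1)$ positions, interpolate, and double $s$. Appendix E carries this out and proves the following.

**Lemma 5.** *For a cell $\{k,\dots,l\}$ with $l>k$, a table of $K_{kl}$ with negligible error can be computed in $\tilde O(1)$ operations.*

## 3 Results

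### 3.1 First-passage densities

**Theorem 1.** *Let $b$ be an $(M,B)$-barrier, given by $O(\log(B/\varepsilon))$ Taylor coefficients on each piece. A deterministic algorithm computes $\log f$ to within $\varepsilon$ in $M\log^{O(1)}(B/\varepsilon)$ operations.*

*Proof.* Apply Lemma 1 with $\varepsilon/2$, and then Lemma 2. The cells and the unit steps between them tile $[0,n]$. Lemma 5 gives their tables.

Merge these tables along a balanced binary tree. There are $\tilde O(M)$ merges and the depth is $O(\Lambda)$. By Lemma 4, every table in the tree has error at most $e^{O(\Lambda^2)}e^{-cL}$, which is negligible. The root gives $Z_{0n}$ with negligible relative error. Conclude with (5) and (3). ∎

### 3.2 Likelihood of a recording

**Theorem 2.** *Under the assumptions of Section 2.1, the following hold.*

*(i) A deterministic algorithm computes $\log P$ to within $\varepsilon$ in $\tilde O((S+T/\tau)N)$ operations.*

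*(ii) A randomized algorithm returns couplings and currents in $[-B,B]$ whose log-likelihood is, with probability at least $1-\varepsilon$, within $\varepsilon$ of the maximum over that box. It uses $\tilde O((S+T/\tau)N^2+N^4)$ operations.*

*Part (ii) also holds if a noise level $\sigma_i\in[1/B,B]$ is fitted for each neuron.*

*Proof of (i).* Fix a neuron $i$ and write $v=(I_i,(J_{ij})_j)$. Consider a gap between consecutive events, starting at $t_e$. Bisect it until each piece has length at most $\tau$ and at most $\max(1/B,D/2)$, where $D$ is its distance from $t_e$. Over the whole recording this gives $\tilde O(S+T/\tau)$ pieces, each of length at least $1/(2B)$.

The disc attached to a piece lies in $\operatorname{Re}(t-t_e)\ge-2/B$. There, $e^{-\alpha(t-t_e)}$ and $e^{-(t-t_e)/\tau}$ are bounded by $e^2$. Integrating (1) along the segment from $t_e$ to $t$ gives $|b(t)|\le B^{O(1)}$. Each ISI thus has a barrier of the required type, with $B$ replaced by a fixed power of $B$.

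Between events, $V^0$ and the synaptic currents obey a triangular linear system of bounded dimension with constant coefficients. Their jumps at arrivals are linear in $v$. A single sweep through the recording therefore computes all the Taylor coefficients, by an affine recursion of length $\tilde O(S+T/\tau)$.

Apply Theorem 1 to each ISI with accuracy $\varepsilon/(10NS)$, and sum over ISIs and neurons. ∎

Let $\mathcal L_i(v)$ be the sum of the expressions (3) over the ISIs of neuron $i$. It is within $\varepsilon'=\varepsilon/(10N)$ of that neuron's log-likelihood, uniformly on the box. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log F$ is concave in $(b_1,\dots,b_{n-1},x_n)$. These variables are affine in $v$, so $\mathcal L_i$ is concave. The next two subsections prove (ii) by maximizing it.

### 3.3 The gradient

Substitute $x_j=b_j+z_j$, with $z_j\ge0$, in $F$. This shows that

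$$
\log F+A(x_0,b_1,\dots,b_{n-1},x_n)
$$

is the logarithm of a Laplace transform, hence convex. The Hessian of $\log F$ therefore has norm at most $4+\gamma$.

Add to the barrier, on one piece, $\iota=e^{-\Lambda^2}$ times a monomial scaled to be bounded by 1 there. Call the new integral $F'$. If $\log F$ and $\log F'$ are known with negligible error, their difference quotient gives the corresponding derivative to within $e^{-\Lambda^2+O(\Lambda)}$. We show that $F'$ costs only $\tilde O(1)$ further operations.

Let $[k,l]$ be the block whose interior is the piece. Solve the perturbed problem on this block alone, with end values $h_k$ and $h_l$. This is the case $M=1$ of the construction above. It yields an optimal path $h'$ and a table for the kernel $K'_{kl}$. The characterization following (4) gives $|h'-h|\le\iota$.

Extend $h'$ by $h$ outside the block, and expand $A$ around $h'$. Outside the piece, the coefficients $\mu_j$ change only at $k$ and $l$. Hence, for some $|r|,|r'|\le\iota$,

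$$
F'=e^{-A(h')}\iint K_{0k}(0,x)\,w_k(x)\,K'_{kl}(x,y)\,w_l(y)\,K_{ln}(y,0)\,e^{rx+r'y}\,dx\,dy. \tag{7}
$$

If $k=0$ or $l=n$, the corresponding variable is fixed at zero and its outer factors are omitted.

Without the factor $e^{rx+r'y}$, the weights in (7) satisfy (4). By Lemma 3(b), the integral is then $\gtrsim Z_{0k}Z'_{kl}Z_{ln}$. On the square $|x|,|y|\le L\sqrt n$, that factor lies in $[1/e,e]$. By Lemma 3(a), the complement of the square contributes a negligible fraction, with or without the factor.

Tables for $[0,k]$ and $[l,n]$ are obtained by merging $O(\Lambda)$ tables of the stored tree. The integration rule of Appendix D then evaluates (7) with negligible relative error in $\tilde O(1)$ operations.

The derivative in $x_n$ requires one further run per ISI. Finally, the transpose of the recursion of Section 3.2 converts all these derivatives into $\nabla\mathcal L_i(v)$, multiplying errors by at most $e^{O(\Lambda)}$. We obtain the gradient to within $e^{-\Lambda^2/2}$ in $\tilde O(S+T/\tau+N)$ operations.

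### 3.4 Maximization

We use the following result (Lee, Sidford and Wong, 2015; Jiang, Lee, Song and Wong, 2020, Theorem 1.1). Suppose a convex set in $\mathbb R^N$ lies in a box of radius $R$, contains a ball of radius $r$, and has a separation oracle. A randomized algorithm then queries a point of the set, with probability at least $1/2$, within $O(N\log(NR/r))$ oracle calls and $N^3\log^{O(1)}(NR/r)$ further operations.

*Proof of Theorem 2(ii).* Let $\mathcal S$ be the part of the box where $\mathcal L_i\ge\max\mathcal L_i-\varepsilon'$. By Lemma 1, $|\mathcal L_i|\lesssim1$ on the box. Contracting the box towards a maximizer shows that $\mathcal S$ contains a ball of radius $\gtrsim1$.

Answer a query outside the box with a face of the box. Answer a query $v$ inside it with the half-space $\hat g\cdot(v'-v)\ge0$, where $\hat g$ is the computed gradient. If $\mathcal L_i(v)<\max\mathcal L_i-2\varepsilon'$, concavity gives

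$$
\nabla\mathcal L_i(v)\cdot(v'-v)>\varepsilon'\qquad\text{for all }v'\in\mathcal S.
$$

The gradient error times the diameter of the box is less than $\varepsilon'$, so the answer is a valid separation.

Hence, with probability at least $1/2$, some query made within the stated budget is within $2\varepsilon'$ of the maximum. Repeat $O(\log(N/\varepsilon))$ times and keep the best query. The loss in true log-likelihood is at most $5\varepsilon'$ per neuron. The cost per neuron is $\tilde O((S+T/\tau)N+N^3)$.

To fit the noise as well, use the variables $(1/\sigma_i,\,v/\sigma_i)$. The barrier is linear in them. They range over a polytope with $O(N)$ faces that contains a ball of radius $B^{-O(1)}$, so the same argument applies. ∎

## 4 Discussion

### 4.1 Comparison with previous studies

Monasson and Cocco (2011) maximize the zero-noise objective. Koyama and Paninski (2010) compute the optimal path for filtered synapses, at a cost proportional to the number of time bins. Theorem 2 concerns the likelihood itself, and it also bounds the number of iterations. Its extra term $T/\tau$ is harmless when the assembly as a whole fires about once per membrane time. In both retinal recordings studied by Monasson and Cocco, $T/\tau<1.6\,S$ for $\tau\ge20$ ms.

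At finite noise, the likelihood has been evaluated by discretizing the Fokker–Planck equation (Paninski, Pillow and Simoncelli, 2004; Ladenbauer et al., 2019) or a Volterra equation (Paninski, Haith and Szirtes, 2008). For smooth barriers, piecewise linear approximation with $m$ nodes has absolute error $O(m^{-2})$ in the crossing probability (Borovkov and Novikov, 2005; Downes and Borovkov, 2008). Liang and Borovkov (2021) observe the same rate for a Markov chain scheme. There are also fast heat solvers for moving boundaries (Song and Wang, 2023) and Monte Carlo estimators for Gaussian orthant probabilities (Ridgway, 2016; Botev, 2017).

We know of no earlier relative-error guarantee whose cost is nearly linear in the number of inputs and polylogarithmic in both $1/\varepsilon$ and $1/\sigma$.

### 4.2 Origin of the ingredients

Shifting a Gaussian measure along a concave majorant is a known device in boundary-crossing asymptotics (Bischoff, Miller, Hashorva and Hüsler, 2003). The expression of the density in Appendix A is a quantitative form of the formula of Durbin (1985). Doubling combined with interpolation is the idea of the phase flow method (Ying and Candès, 2006). The Airy scaling along a curved barrier appears in Ferrari and Spohn (2005). The cone argument of Appendix E is an elementary instance of the complex cones of Rugh (2010).

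### 4.3 Limitations

The power of the logarithm is large, and the constant $c_0$ comes from a compactness argument. We make no claim about speed in practice. We count operations on real numbers and do not analyze rounding.

An excitatory Dirac input can trigger a spike at the instant of its arrival. Such a spike is an atom of the first-passage law and has no density. It is excluded here, as it is from the likelihood (2). This mechanism is absent when $\Gamma$ has no Dirac term.

## Appendix A. From the density to the chain

We prove Lemma 1. Here "poly" denotes a suitable fixed power. Let $p_t$ be the transition density of $X$, and put $\Theta(t)=\tau\sinh(t/\tau)$, or $\Theta(t)=t$ if $\tau=\infty$. We use twice that a concave function bounded in absolute value by $H$ on $[-r,r]$ is $4H/r$-Lipschitz on $[-r/2,r/2]$.

**A lower bound.** Let $\zeta\le1/B$, $t\in[\Delta-1/(2B),\Delta]$ and $\zeta\le y-b(t)\le4$. By Cauchy's estimates, $b$ is $\mathrm{poly}(B)$-Lipschitz on each piece. So some path of slope at most $\mathrm{poly}(B)$ joins $(0,0)$ to $(t,y)$ while staying above $b+\zeta$: it rises quickly to $B+4$ and descends at the end.

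By the Cameron–Martin formula and the Brownian small-ball estimate, a Brownian bridge stays within $\zeta/2$ of this path with probability at least

$$
\exp(-\mathrm{poly}(B/\zeta)). \tag{8}
$$

The bridge of $X$ has density at least $\exp(-\int X^2dt/(2\tau^2))$ with respect to the Brownian bridge, so (8) holds for it too.

**Straightening the end of the barrier.** Take $\theta\le\varepsilon/(2B)$. Let $\ell_r$ solve $\ell''=\ell/\tau^2$ with

$$
\ell_r(\Delta-\theta)=b(\Delta-\theta)+r,\qquad \ell_r(\Delta)=b(\Delta).
$$

On $[\Delta-\theta,\Delta]$ and slightly beyond, $|b-\ell_0|\le\mathrm{poly}(B)\,\theta\,|t-\Delta|$. Also $\ell_r-\ell_0=r\,\Theta(\Delta-t)/\Theta(\theta)$. For $r_0=\mathrm{poly}(B)\theta^2$ we thus have $\ell_{-r_0}\le b\le\ell_{r_0}$ on $[\Delta-\theta,\Delta]$, and the reverse inequalities just after $\Delta$.

The usual time change turns $X$ into Brownian motion and $\ell_r$ into a line. Suppose $X(\Delta-\theta)=x$ lies at height $z>0$ above $\ell_r$. The formulas for linear barriers give the first-passage density at $\Delta$, and the density of surviving paths at $b(\Delta)+\zeta$, as

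$$
\frac{z}{\Theta(\theta)}\,p_\theta(x,b(\Delta))
\qquad\text{and}\qquad
\big(1-e^{-2\zeta z/\Theta(\theta)}\big)\,p_\theta(x,b(\Delta)+\zeta). \tag{9}
$$

Put $x=X(\Delta-\theta)$ and $z=(x-b(\Delta-\theta)-r)_+$. Multiply the two quantities in (9) by the indicator of survival up to $\Delta-\theta$, and call their expectations $\Phi(r)$ and $\Phi_\zeta(r)$. Let $u(\zeta)$ be the true density of surviving paths at $b(\Delta)+\zeta$. Inclusion of events gives

$$
\Phi(r_0)\le f\le\Phi(-r_0),\qquad \Phi_\zeta(r_0)\le u(\zeta)\le\Phi_\zeta(-r_0).
$$

Prékopa's theorem, applied on finite time grids and passed to the limit, shows that $\log\Phi$ is concave. By (8), used with $\zeta=1/B$ and $y-b(t)\in[2,4]$, we have $|\log\Phi|\le\mathrm{poly}(B)/\theta$ on $[-1,1]$. Hence

$$
\log\Phi(-r_0)-\log\Phi(r_0)\le\mathrm{poly}(B)\,\theta.
$$

The bounds on $f$ apply to the upper and lower right derivatives, so letting $\theta\to0$ shows that $f$ exists. We now fix $\theta=\varepsilon/\mathrm{poly}(B)$, which gives the stated bound on $|\log f|$.

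By the Gaussian tail bound, the region $|x|>\mathrm{poly}(B)/\theta$ contributes at most $\varepsilon\Phi$ to each of $\Phi$ and $\Phi_\zeta/(2\zeta)$. Elsewhere, the ratio of their integrands is $1+O(\zeta\,\mathrm{poly}(B/\theta))$. For $\zeta\le1/\mathrm{poly}(B/\varepsilon)$, therefore,

$$
\log f=\log\frac{u(\zeta)}{2\zeta}+O(\varepsilon).
$$

**Sampling.** Let $Q(r)$ be the probability that the bridge of $X$ from $0$ to $b(\Delta)+\zeta$ stays above $b+r$. Then $u(\zeta)=p_\Delta(0,b(\Delta)+\zeta)\,Q(0)$. The function $\log Q$ is concave. By (8), it varies by at most $\varepsilon$ on $[-2r_1,2r_1]$, for some $r_1=\varepsilon/\mathrm{poly}(B/\zeta)$.

Choose $d$ so that $|\tilde b-b|\le r_1$. The probability that the bridge is above $\tilde b$ at all grid times is at least $Q(r_1)$. It is at most $Q(-2r_1)$ plus the probability of an oscillation larger than $r_1$ within two steps. For $n=\mathrm{poly}(B/\varepsilon)$ large enough, the latter is $O(n)\exp(-nr_1^2/\mathrm{poly}(B))$, which is below $\varepsilon Q(0)$ by (8). Replacing $b(\Delta)$ by $\tilde b(\Delta)$ only changes $\zeta$ by a relative amount $O(\varepsilon)$.

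In units of $a$, the one-step transition density is

$$
e^{\omega/2}\varphi(y-x)\exp\!\big(-\tfrac12(e^\omega-1)y^2-\tfrac12(e^{-\omega}-1)x^2\big).
$$

Multiplying these densities gives (3), with error $O(\varepsilon)$; rescale $\varepsilon$. Cutting each piece into a bounded number of parts ensures $\gamma\rho^2\le c_0$. Finally, $|\kappa|\le\mathrm{poly}(B)\,n^{-3/2}$ by Cauchy's estimates. ∎

## Appendix B. Construction of the cells

We prove Lemma 2.

**A subdivision rule.** Let $p$ be a polynomial of degree $d'=O(\Lambda)$. Bisect an interval of sites until each part is a single site or satisfies

$$
\sum_{r\ge1}\frac{|p^{(r)}(t_0)|}{r!}(4\rho)^r\le c_0|p(t_0)|,
$$

where $t_0$ is its centre and $\rho$ its number of sites. If all roots of $p$ are at distance at least $R$ from $t_0$, the left side is at most $|p(t_0)|\big((1+4\rho/R)^{d'}-1\big)$. So only intervals within $O(d'\rho)$ of a root can fail. There are $O(d'^2)$ of these per generation, and the rule produces $\tilde O(1)$ parts.

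**The path.** Apply the rule to $\kappa$ on each piece, so that $\kappa$ has constant sign on each part. Consider the map $(j,x)\mapsto(e^{2\omega j},e^{\omega j}x)$, or the identity if $\omega=0$. It turns solutions of $\mathcal Dx=0$ into lines, and the condition $\mathcal Dx\ge0$ into concavity. Thus $h$ is the upper convex hull of the barrier and the two end points.

A part with $\kappa>0$ is a concave chain. From a part with $\kappa\le0$, only the two ends can be vertices of the hull. Insert the chains and points from left to right, storing the hull as a stack of subchains. Each insertion finds a common tangent by nested binary searches, truncates the stack and appends one subchain. The total cost is $\tilde O(M)$.

Make the ends of the final subchains into one-site cells. Their interiors are the contact cells.

**Free cells.** At the remaining sites $\mu=0$. Cut these stretches at the ends of the pieces. On a resulting part with $\rho$ sites, $h$ is a combination of $e^{\pm\omega t}$, or is affine if $\omega=0$. Since $\omega\rho\le1$, we have $|h'|\lesssim1$ on the concentric disc of radius $10\rho$. So $\beta'$ is within $1/n$ of a polynomial of degree $O(\Lambda)$ on the disc of radius $5\rho$. Apply the rule to that polynomial.

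Finally, cut wherever $\beta_{j+1}-\beta_j$ changes sign. This sequence is annihilated by a product of $O(\Lambda)$ operators $x_j\mapsto x_{j+1}-\lambda x_j$ with $\lambda>0$. Between sign changes of the image of $x$, the sequence $\lambda^{-j}x_j$ is monotone. By induction there are $O(\Lambda)$ sign changes, and binary searches locate them.

On each cell, $A(h)$ and the partial sums of $\mu$ are polynomial or geometric sums. A binary tree over the cells answers the interval queries. ∎

## Appendix C. The comparison inequality

We prove Lemma 3.

**Two elementary bounds.** Fix the ends of a block. The paths with $|y_j-y_{j'}|\ge r\sqrt{|j-j'|}$ for some $j\ne j'$ contribute at most

$$
n^2e^{-r^2/2} \tag{10}
$$

to the integral of $\prod\varphi$. To see this, bound the density of that increment by $e^{-r^2/2}$ and integrate the other factors.

Next, a Gaussian bridge of $s$ steps from 0 to 0 is nonnegative with probability $1/s$, because exactly one cyclic shift of its increments has this property (Sparre Andersen, 1953). It exceeds $\sqrt{s\Lambda}$ with probability at most $e^{-2\Lambda}\le1/(2s)$. On paths between $0$ and $\sqrt{s\Lambda}$, the product of the weights is at least $e^{-\vartheta_{kl}\Lambda}$. Hence

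$$
Z_{kl}\ge\frac{e^{-\vartheta_{kl}\Lambda}}{2s\sqrt{2\pi s}}. \tag{11}
$$

This proves (c), using nonnegative paths only.

**Comparison with a flat wall.** The four functions theorem (Ahlswede and Daykin, 1978; Karlin and Rinott, 1980) states the following. If nonnegative functions on $\mathbb R^m$ satisfy $f_1(u)f_2(u')\le f_3(u\wedge u')f_4(u\vee u')$ for all $u,u'$, then $\int f_1\int f_2\le\int f_3\int f_4$.

For $\lambda\in[0,1]$, let $K^\lambda$ be the kernel of the block with weights

$$
w_j^\lambda(y)=\mathbf 1_{y\ge0}\,e^{-\lambda(\mu_jy+\gamma y^2/2)}.
$$

By (4), both $w_j(y)/w^\lambda_j(y)$ and $w_j(-y)/w_j^\lambda(y)$ are nonincreasing on $[0,\infty)$. It follows that

$$
w_j(u)\,w_j^\lambda(u')\le w_j(u\wedge u')\,w_j^\lambda(u\vee u'),
$$

and likewise for the reflected weight $w_j(-\,\cdot\,)$. The Gaussian factors satisfy the same lattice inequality.

Write $x_\pm=\max(\pm x,0)$. The theorem gives

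$$
K_{kl}(x,y)\,K^\lambda(0,0)\le K_{kl}(-x_-,-y_-)\,K^\lambda(x_+,y_+).
$$

Applying it again, to the reflected weights, yields

$$
K_{kl}(x,y)\le Z_{kl}\,R(x_+,y_+)\,R(x_-,y_-),\qquad R=\frac{K^\lambda}{K^\lambda(0,0)}. \tag{12}
$$

**Part (a).** Take $\lambda=0$. The cyclic argument gives $R(x,y)\le s\,e^{-(x-y)^2/(2s)}$. Conclude from (12) and

$$
(x_+-y_+)^2+(x_--y_-)^2\ge\tfrac12(x-y)^2.
$$

**Part (b).** The function $u(\xi)=K_{km}(0,\xi)$ is a mixture of translates of $\varphi$. By Cauchy–Schwarz, $u(\xi)u(-\xi)\ge e^{-\xi^2}u(0)^2$. With (a), this gives $u(\xi)\ge n^{-2}e^{-\xi^2}Z_{km}$. The same argument applies to $K_{ml}(\xi,0)$. Restrict (6) to $\xi\in[0,1]$ and use $\int_0^1w_m\gtrsim1$.

**Part (d).** Take $\lambda=1/\vartheta_{kl}$. The argument for (11) gives $K^\lambda(0,0)\gtrsim1$, so $R\lesssim K^\lambda\le1$. Let $x,y\ge0$ with $\max(x,y)=r\sqrt s$ and $r\ge1$. A path that stays above $r\sqrt s/2$ has $\prod w_j^\lambda\le e^{-r/8}$. By (10), the other paths contribute at most $n^2e^{-r^2/8}$. Hence $R(x,y)\lesssim e^{-r/8}$, and (12) concludes.

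**Part (e).** In the first case, every admissible path is covered by (10) with $r=L$. In the second case, so is every path that violates a constraint. This suffices if $\mu$ vanishes in the block, since the unconstrained weights are then at most 1.

Otherwise $\hat\beta_{kl}=0$ and $x,y\ge0$. Under the Gaussian bridge, $\sum\mu_jy_j$ has nonnegative mean and variance at most $s(\sum\mu_j)^2\le1$. The product of the unconstrained weights thus has second moment at most $e^2$. Apply Cauchy–Schwarz and (10). ∎

## Appendix D. Accuracy and merging of tables

We prove Lemma 4.

**Outside the box.** For a stiff block, use Lemma 3(d). For a soft block, either $\min(x,y)\ge z+L\sqrt s$, or $\min(x,y)\le z-3L\sqrt s$, or $|x-y|\ge2L\sqrt s$. Parts (e) and (c) cover the first two cases, and part (a) covers the third.

**Inside the box.** Let $E$ be a mesh interval, $y_0$ its midpoint, and $D$ the distance from $y_0$ to the marks. We claim that, for every $x$, the function $K_{kl}(x,\cdot)/Z_{kl}$ is negligibly close on $E$ to a polynomial of degree $q$.

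By Lemma 3(a,b), the measure $K_{km}(x,\xi)w_m(\xi)\,d\xi$ has mass $\lesssim Z_{kl}/Z_{ml}$. By (6), it is enough to prove the claim for $K_{ml}(\xi,\cdot)/Z_{ml}$, for one $m\ge k$ and all $\xi$.

Let $r$ range over $s$ and the powers of two below $s$. Call $r$ *clear* if $[l-r,l]$ is soft and $y_0\ge\hat\beta_{l-r,l}+2L\sqrt r$. The value $r=1$ is clear. Take the largest clear $r$.

*Case $D>10L\sqrt r$.* Then $r<s$, since otherwise $z$ is a mark within $3L\sqrt r$ of $y_0$. Let $r'\le2r$ be the next value, and put $m=l-r'$. All points of $E$ are within $D/(20L)$ of $y_0$.

- If $[m,l]$ is stiff, then $|y|\ge L\sqrt{r'}$ on $E$, and Lemma 3(d) applies.
- If it is soft, then $y_0<\hat\beta_{ml}+2L\sqrt{r'}$. As $\hat\beta_{ml}$ is a mark, this forces $y_0\le\hat\beta_{ml}-D$. Lemma 3(e,c) applies.

In both situations the zero polynomial works.

*Case $D\le10L\sqrt r$.* Then $|E|\le\sqrt r$. Put $m=l-r$, so that $Z_{ml}\gtrsim1$. If $|\xi-y_0|>2L\sqrt r$, the zero polynomial works by Lemma 3(a).

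Otherwise, Lemma 3(e) shows that $G_{ml}(\xi,y)-K_{ml}(\xi,y)$ is negligible for real $y$ with $|y-y_0|\le\sqrt r$. In particular $G_{ml}\le2$ there. The coefficient of $-y^2/2$ in $\log G_{ml}$ is twice the least action of a path from 0 to 1. The linear path bounds it by $1/r+\gamma(r-1)\le2/r$. Hence $|G_{ml}(\xi,y)|\le2e$ on the complex disc $|y-y_0|\le\sqrt r$, and its Taylor polynomial has error $O(2^{-q})$ on $E$.

This proves the claim. Reversing time gives the same claim in the variable $x$. Chebyshev interpolation has Lebesgue constant $O(\log q)$, so interpolating in one variable and then in the other proves (i).

**An integration rule.** Let $\Omega$ be a segment or a rectangle, $p$ a polynomial of degree $O(q)$, and $Q$ a convex quadratic. Then $\int_\Omega p\,e^{-Q}$ can be computed in $\tilde O(1)$ operations to within

$$
O(e^{-L})\,|\Omega|\,\max_\Omega|p|\,\max_\Omega e^{-Q}.
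$$

Indeed, expand $Q$ at its minimizer on $\Omega$ as $Q_{\min}+l_0+l_1^2+l_2^2$, with the $l_i$ affine and $l_0\ge0$ on $\Omega$. Keep the polygon where $l_0$, $l_1^2$ and $l_2^2$ are at most $L$. Outside it, $Q-Q_{\min}\ge L$. Inside it, $0\le Q-Q_{\min}\le3L$, so the exponential may be replaced by a Taylor polynomial of degree $O(L)$. The resulting polynomial is integrated exactly.

**Merging.** The function $G_{kl}$ follows from one Gaussian integral. At each node $(x,y)$, evaluate (6) with the two tables, over $|\xi-x|\le L\sqrt n$. This range splits into $\tilde O(1)$ segments on which the integration rule applies. By Lemma 3(a), the total error is $\lesssim(\delta+e^{-L})Z_{km}Z_{ml}$. Lemma 3(b) and part (i) now give (ii). ∎

## Appendix E. Doubling inside a cell

We prove Lemma 5. Consider blocks $[t,t+s]$ inside the cell, with $s$ a power of two. We first express their kernels through functions of $t$ that are analytic and at most $e^{O(L^2)}$ on $|t-t_0|\le2\rho$. On the cell, such a function is negligibly close to its Taylor polynomial of degree $q=L^3$.

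### E.1 Free cells

Suppose $s\chi^2\le16L^2$. Measuring the path from the barrier gives

$$
K_{t,t+s}\big(x+\beta(t),\,y+\beta(t+s)\big)=\int_{z_j\ge0}\prod_{j=1}^s\varphi\big(z_j-z_{j-1}+\beta(t+j)-\beta(t+j-1)\big)\prod_{j=1}^{s-1}e^{-\gamma(z_j+\beta(t+j))^2/2}\,dz_j,
$$

with $z_0=x$ and $z_s=y$. The right side is analytic in $t$ for $|t-t_0|\le3\rho$.

Put $\chi'=2|\chi|+1/n$. The increments of $\beta$ are at most $\chi'$ in modulus, and $|\operatorname{Im}\beta|\le3\rho\chi'$. The integral therefore has modulus at most

$$
\exp\big(\tfrac12s\chi'^2(1+9\gamma\rho^2)\big)=e^{O(L^2)}.
$$

All blocks of a free cell are soft, so $Z\gtrsim1$ and absolute errors suffice.

### E.2 Contact cells

The formula $\mu_{t+j}=\kappa(t+j)$ defines $K_{t,t+s}(x,y)$ for complex $t$ with $|t-t_0|\le3\rho$. It is analytic, and bounded by 1 because $\operatorname{Re}\kappa\ge0$.

Let $\alpha_0\ge1$ be an absolute constant, chosen below. Let $s_0$ be the power of two for which $\alpha=s_0\mu_*^{2/3}$ lies in $[\alpha_0,2\alpha_0)$. If $s\le s_0$, then $\vartheta=O(1)$, so $Z\gtrsim1$ and the bound by 1 suffices.

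Now let $s=rs_0$ with $r\ge2$. Here $Z$ may be exponentially small, so we normalize by

$$
\nu(t)=K_{t,t+s}\big(\mu_*^{-1/3},\mu_*^{-1/3}\big).
$$

We claim that, for $|t-t_0|\le3\rho$ and all real $x,y$,

$$
|K_{t,t+s}(x,y)|=O(|\nu(t)|),\qquad e^{-O(n)}\le|\nu(t)|\le1. \tag{13}
$$

**Airy limit.** Measure space in units of $\mu_*^{-1/3}$ and time in units of $\mu_*^{-2/3}$. For $x,y>0$, the kernel $K_{t,t+s_0}(x,y)$ becomes the Gaussian density of variance $\alpha$ at $x-y$, multiplied by

$$
\mathbb E\prod_{j=1}^{s_0-1}\mathbf 1_{Y_j\ge0}\exp\Big[-\frac{\alpha}{s_0}\Big(\frac{\kappa(t+j)}{\mu_*}Y_j+\frac{\gamma}{2\mu_*^{4/3}}Y_j^2\Big)\Big].
$$

Here $Y_j$ is the value at time $j\alpha/s_0$ of a Brownian bridge from $x$ to $y$ of duration $\alpha$.

Let $c_0\to0$ with $\alpha_0$ fixed. Then $s_0\to\infty$, $\kappa/\mu_*\to1$, and $\gamma\mu_*^{-4/3}\le\gamma\rho^2\to0$. Along any sequence on which $\alpha$ converges, the Feynman–Kac formula shows that the kernel converges pointwise to that of $e^{-\alpha H}$, where

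$$
H=-\tfrac12\partial_y^2+y
$$

on $(0,\infty)$, with a Dirichlet condition at 0. The kernel is dominated by a constant times $e^{-(x+y)/8}$. This follows from $\operatorname{Re}\kappa\ge\mu_*/2$ and a Gaussian integration.

Put $U_t(x,y)=w_t(x)K_{t,t+s_0}(x,y)$. In these units, $|w_t|\le1$ and $w_t\to1$ pointwise on $(0,\infty)$. By dominated convergence, $U_t-e^{-\alpha H}$ tends to zero in Hilbert–Schmidt norm. Likewise, $K_{t,t+s_0}(1,\cdot)$ and $U_t(\cdot,1)$ approach $e^{-\alpha H}(1,\cdot)$ in $L^2(0,\infty)$. As the sequence was arbitrary, these limits are uniform over cells and over $t$.

The Airy operator $H$ has discrete spectrum. Its lowest eigenvalue $\lambda$ is simple, with a positive unit eigenfunction $\psi$. Let $\Pi$ be the orthogonal projection onto $\psi$. As $\alpha\to\infty$, $e^{\alpha\lambda}e^{-\alpha H}\to\Pi$ in norm, and $e^{\alpha\lambda}e^{-\alpha H}(1,\cdot)\to\psi(1)\psi$ in $L^2$. We choose $\alpha_0$ large, and then $c_0$ small, so that:

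- $\|e^{\alpha\lambda}U_t-\Pi\|\le1/10$;
- $K_{t,t+s_0}(1,\cdot)$ and $U_t(\cdot,1)$, multiplied by $e^{\alpha\lambda}/\psi(1)$, are within $1/6$ of $\psi$.

**An invariant cone.** Let $\mathcal C$ be the set of nonzero complex $g\in L^2(0,\infty)$ with $\|g-\Pi g\|\le\frac12\|\Pi g\|$. It contains the ball of radius $1/3$ around $\psi$. An operator within $1/10$ of $\Pi$ maps $\mathcal C$ into itself and multiplies $\|\Pi g\|$ by at least $1/2$. For $g,g'\in\mathcal C$,

$$
\Big|\int gg'\Big|\ge\tfrac34\,\|\Pi g\|\,\|\Pi g'\|.
$$

So the bilinear form

$$
\mathcal B(g,g')=\int g\cdot\big(U_{t+s_0}\cdots U_{t+(r-2)s_0}\,g'\big)
$$

does not vanish on $\mathcal C\times\mathcal C$. The product of operators is empty if $r=2$. By (6), the kernel of the whole block is

$$
K_{t,t+s}(x,y)=\mathcal B\big(K_{t,t+s_0}(x,\cdot),\,U_{t+(r-1)s_0}(\cdot,y)\big),
$$

and both arguments have norm at most 1.

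At $x=y=1$, the normalized arguments are the centres of two balls of radius $1/6$ contained in $\mathcal C$. A complex linear form with no zero on such a ball has norm at most 6 times its modulus at the centre. Applying this in each argument bounds $\|\mathcal B\|$ by 108 times its modulus at the two centres. This gives the first part of (13). The cone estimates give $|\nu(t)|\ge\mu_*^{1/3}e^{-O(r)}$, and $\mu_*^{1/3}\ge n^{-1/2}$, which gives the second part.

By (13), $K_{t,t+s}/\nu$ is analytic and bounded. The function $\log\nu$ is analytic, and is $O(n)$ on $|t-t_0|\le2\rho$ by the Borel–Carathéodory inequality. These are the two functions we interpolate. At integer $t$, (13) and Lemma 3(a) give $Z\lesssim\nu\lesssim Z$. So errors in the tables and errors in these two functions control each other, up to factors $e^{O(\Lambda)}$.

### E.3 The recursion

For each length $s$, store tables at the $q+1$ Chebyshev points of the range of $t$, rounded to integers. If the range has fewer than $q^4$ positions, store them all instead. Otherwise, Markov's inequality shows that rounding changes a polynomial of degree $q$ by $O(q^{-2})$ times its maximum. The Lebesgue constant thus remains $O(\log q)$.

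To obtain a table at another position, compute its node values by interpolating in $t$ the functions of E.1 or E.2. The function $G_{t,t+s}$ does not depend on $t$ in a free cell. In a contact cell, the coefficients of its logarithm are polynomials in $t$ of degree at most $2d$, so they are interpolated exactly.

Each stored table of length $2s$ is the merge of two tables of length $s$. A block of any other length is assembled from the binary expansion of its length. By Lemma 4, each stage multiplies the error by $e^{O(\Lambda)}$ and adds a negligible term. There are $O(\Lambda)$ stages, so the final error is negligible and the cost is $\tilde O(1)$. This settles contact cells, and all blocks of free cells with $s\chi^2\le16L^2$. Blocks with at most three steps are merged directly.

There remains a free cell $\{k,\dots,l\}$ with $l-k>3$ and $(l-k)\chi^2>16L^2$. Here $|\beta'|\ge|\chi|/2$. By time reversal we may assume that $\beta$ decreases. Put

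$$
m=k+2+\lfloor4L^2/\chi^2\rfloor<l.
$$

A path that obeys the constraint at $k+1$ and violates one at some $j>m$ satisfies

$$
y_{k+1}-y_j\ge\tfrac12|\chi|(j-k-1)\ge L\sqrt{j-k-1}.
$$

By (10), replacing $K_{ml}$ with $G_{ml}$ in (6) causes a negligible error. The block $[k,m]$ has at most three steps or satisfies $(m-k)\chi^2\le8L^2$, so its table is available. Since $G_{ml}\le1$ and $Z_{kl}\gtrsim1$, one more merge gives the table of $K_{kl}$. ∎
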